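# On the values taken by the maximum likelihood estimator in cusp statistical models and a counting formula for Pickands' constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the "signal plus white noise" model with an asymmetric cusp of order $\alpha\in(-\frac12,\frac12)$, studied by Kordzakhia, Kutoyants, Novikov and Hin. We ask which values the maximum likelihood estimator can take when the noise path is held fixed and the signal is moved. Almost surely there are only finitely many, and some parameter values are recovered with no error at all. At every noise level, the mean number of these exact values equals the Shtarkov integral of the model. In the limit model this identifies Pickands' constant as the intensity of a point process, for every Hurst parameter $H\in(0,1)$. All possible values of the estimator lie in a countable set determined by the noise and the shape of the cusp. Different shapes give disjoint sets, even when they give the same limit distributions.

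## 1. Introduction and main results

The theory of Ibragimov and Khasminskii [1] describes an estimator in an irregular model by fixing the true parameter and finding the limit law of the error. For a density with a cusp, Prakasa Rao [2] expressed this law for the maximum likelihood estimator (MLE) through fractional Brownian motion (fBm). Chernoyarov et al. [3] treated a bounded symmetric cusp in white noise. Kordzakhia et al. [4] covered asymmetric and unbounded cusps, and with them all Hurst parameters.

Below, $W$ is a standard two-sided Brownian motion and $W^H$ is a standard fBm, so that $E(W^H_u-W^H_v)^2=|u-v|^{2H}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$. A *cusp* is a function
$$q(y)=(aI\{y>0\}+bI\{y<0\})|y|^\alpha,\qquad |\alpha|<\tfrac12,\quad (a,b)\in\mathbb R^2\setminus\{0\},$$
where we take $b=0$ if $\alpha=0$. Set
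$$H=\alpha+\tfrac12,\qquad \kappa_u(y)=q(y-u)-q(y),\qquad \Gamma=\|\kappa_1\|,\qquad Y^q_u=\int_{\mathbb R}\kappa_u\,dW. \tag{1}$$
By Theorem 1 of [4], whose proof does not use the signs of $a$ and $b$, the process $Y^q/\Gamma$ is a standard fBm. We denote the set of its local maximisers by $M_q$.

The observations are
$$dX^\theta_t=S(t,\theta)\,dt+\varepsilon\,dW_t,\quad X_0^\theta=0,\quad 0\le t\le T,\qquad S(t,\theta)=q(t-\theta)+h(t,\theta), \tag{2}$$
where $\theta\in\Theta=[\theta_1,\theta_2]\subset(0,T)$ and $h\in C^1([0,T]\times\Theta)$. An MLE $\hat\theta_\varepsilon$ is a maximiser over $u\in\Theta$ of
$$L(u,X)=\exp\Big\{\frac1{\varepsilon^2}\int_0^TS(t,u)\,dX_t-\frac1{2\varepsilon^2}\int_0^TS^2(t,u)\,dt\Big\}.$$
Put
$$\varphi_\varepsilon=(\varepsilon/\Gamma)^{1/H},\qquad Z_u=\exp\{W^H_u-|u|^{2H}/2\}.$$
It is shown in [4] that $(\hat\theta_\varepsilon-\theta)/\varphi_\varepsilon$ converges in distribution to $\xi_H=\arg\max Z_u$. Thus $a$ and $b$ enter only through the scale $\Gamma$.

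Representation (1) carries more information than this limit, because it builds the fBm from the same path $W$ that corrupts the data. It therefore allows us to exchange the roles of the noise and the parameter.

*If $W$ is held fixed and $\theta$ runs over $\Theta$, which values does the MLE take, and do they depend on the asymmetry of the cusp?*

Let $\mathcal V_\varepsilon$ be the set of points that maximise $L(\cdot,X^\theta)$ for at least one $\theta\in\Theta$. It contains the set of *exact values*
$$\mathcal E_\varepsilon=\{\theta\in\Theta:\ \theta\text{ maximises }L(\cdot,X^\theta)\}.$$
For the regular signal $S(t,\theta)=\theta$, the MLE is $\theta+\varepsilon W_T/T$ away from the boundary. It moves continuously with $\theta$, and no interior value is exact. Cusps behave quite differently.

The reason is the first part of the next theorem. Write
$$\Lambda(t)=E\max_{0\le u\le t}Z_u,\qquad \lambda_H=\lim_{t\to\infty}\Lambda(t)/t,$$
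so that $2^{1/(2H)}\lambda_H$ is Pickands' constant $\mathcal H_{2H}$.

**Theorem 1.** *Let $0<H<1$.*

*(i) With probability one, for every $x\in\mathbb R$ and every $\gamma>H$,*
$$\limsup_{u\to x}\frac{W^H_u-W^H_x}{|u-x|^\gamma}<\infty\quad\Longrightarrow\quad\lim_{u\to x}\frac{W^H_u-W^H_x}{|u-x|^\gamma}=-\infty .$$

*(ii) The set*
$$\mathcal P=\{x\in\mathbb R:\ W^H_u-W^H_x\le\tfrac12|u-x|^{2H}\text{ for all }u\in\mathbb R\} \tag{3}$$
*is a stationary, locally finite point process of intensity $\lambda_H$.*

The finiteness result does not require the model to be correct. For $m\in L^2[0,T]$ put $X^{(m)}_t=\int_0^tm(y)\,dy+\varepsilon W_t$.

**Theorem 2.** *With probability one, the following statements hold.*

*(i) For every $\varepsilon>0$, every $s>2$ and every bounded set $\mathcal B\subset L^s[0,T]$, the maximisers of all the functions $L(\cdot,X^{(m)})$, $m\in\mathcal B$, form a finite subset of $M_q$. In particular, $\mathcal V_\varepsilon$ is a finite subset of $M_q$.*

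*(ii) As $\varepsilon\downarrow0$, the sets $\mathcal E_\varepsilon$ increase to $M_q\cap\Theta$.*

The exact values can be counted at every noise level.

**Theorem 3.** *For every $\varepsilon>0$ and every Borel functional $F\ge0$ on $C[0,T]$,*
$$E\sum_{\theta\in\mathcal E_\varepsilon}F(X^\theta)=E\Big[F(\varepsilon W)\max_{u\in\Theta}L(u,\varepsilon W)\Big]. \tag{4}$$
*In particular,*
$$E\,\#\mathcal E_\varepsilon=E\max_{u\in\Theta}L(u,\varepsilon W). \tag{5}$$
*As $\varepsilon\to0$,*
$$\varphi_\varepsilon\,\#\mathcal E_\varepsilon\longrightarrow\lambda_H(\theta_2-\theta_1)\quad\text{in }L^1. \tag{6}$$
*If $\alpha<0$, then (6) also holds with $\mathcal V_\varepsilon$ in place of $\mathcal E_\varepsilon$.*

The right side of (5) is the Shtarkov integral of universal coding [5], known in convex geometry as the Wills functional [6], [7]. It is often interpreted as an effective number of hypotheses. For a cusp it is the mean of an actual count.

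The last theorem shows that the possible values retain the asymmetry that the limit distributions lose.

**Theorem 4.** *Let $q$ and $p$ be cusps, of equal or different orders. If $p$ is not a positive multiple of $q$, then $M_q\cap M_p=\emptyset$ almost surely. For cusps of one fixed order, this holds for all such pairs simultaneously.*

The closest earlier work concerns $H=\frac12$. There (3) is the contact set of Brownian motion with its Lipschitz majorant. Abramson and Evans [8] showed that this set is discrete and found its law; their Theorem 1.1(a) gives the intensity $\frac12=\lambda_{1/2}$. They also showed that, as the slope grows, the contact sets exhaust the local maxima. Their arguments use the Markov property and Vigon's theory of abrupt Lévy processes [9].

For fBm, Mönch [10] obtained the scaling limit at the maximiser when $H<\frac12$. Hashorva and S. Novikov [11] obtained sharp persistence asymptotics for all $H$, and with them another formula for Pickands' constant. These are results in distribution, whereas Theorem 1(i) concerns all points of a path at once.

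Discrete versions of our counting formulas are known. For a finite parameter set, (5) is immediate. Albin and Choi [12] and Dieker and Yakir [13] express Pickands' constant as a limit of normalised lattice probabilities. The passage to the continuum is not automatic: at $H=1$ the lattice formulas remain valid, but the set (3) is empty. We have not found Theorems 1–4 in the literature for $H\ne\frac12$.

Theorem 1 is proved in Section 2, Theorems 2 and 3 in Section 3, and Theorem 4 in Section 4.

## 2. Local maxima of fBm $W^H$, $H\in(0,1)$

The letters $C$ and $c$ denote positive constants that may change from line to line, and $\bar\Phi$ is the standard normal tail. We use Lemma 2.6 of [14]: a continuous Gaussian process on a compact interval, all of whose increments have positive variance, almost surely has a unique maximiser.

**Proof of Theorem 1(i).** Write $B=W^H$. Only increments matter, so we consider functions up to additive constants. By the spectral representation of fBm, its Cameron–Martin norm is given by
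$$\|f\|_H^2=c_H\int|\hat f(t)|^2|t|^{1+2H}dt.$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-\frac32,\frac32)$. The function $\psi_{z,\rho}(u)=\psi((u-z)/\rho)$ has norm $\rho^{-H}\|\psi\|_H$.

Fix a rational $\gamma\in(H,1)$, a positive integer $K$, and a compact interval $D$ with rational endpoints and length at most $1$. For $r=2^{-k}$, let $\Omega_k$ be the event that there exist $x,v\in D$ with $4r\le|v-x|\le8r$ and
$$B_u-B_x\le K|u-x|^\gamma\ \text{ for all }u\in D,\qquad B_x-B_v\le K|v-x|^\gamma. \tag{7}$$
If the implication in (i) fails for this $\gamma$, then for some $K$ and $D$ infinitely many $\Omega_k$ occur. Also, the implication for one exponent gives it for all larger exponents. It is therefore enough to prove that $\sum_kP(\Omega_k)<\infty$.

For $z\in r\mathbb Z\cap D$, let $A_z$ be the set of continuous functions whose maximum over $D$ is attained in $[z-2r,z+2r]$. Let $G_z$ consist of those $f\in A_z$ for which
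$$f(v)\ge\max_Df-C_0r^\gamma\quad\text{for some }v\in D\text{ with }|v-z|\ge3r.$$
The constant $C_0$ is chosen in Step 1.

**Step 1.** We turn (7) into a near tie for the maximum. Put
$$f_z=6K\sum_{j=0}^k2^{-j\gamma}(\psi_{z,2^{-j}}-1).$$
Since $\gamma>H$, we have $\|f_z\|_H\le C$ uniformly in $k$ and $z$. Moreover, $f_z=0$ on $[z-r,z+r]$, and $-C|u-z|^\gamma\le f_z(u)\le0$ for all $u$.

Let $k$ be large, suppose that (7) holds, and choose $z$ with $|z-x|\le r$. If $u\in D$ and $|u-z|\ge2r$, take $\rho=2^{-j}\in[r,1]$ with $2\rho\le|u-z|<4\rho$. Then $|u-x|<6\rho$, and
$$f_z(u)\le-6K\rho^\gamma<-K|u-x|^\gamma.$$
Hence $B+f_z$ attains its maximum over $D$ within distance $2r$ of $z$, and this maximum is at most $B_x+K(3r)^\gamma$. On the other hand, $3r\le|v-z|\le9r$, so $B_v+f_z(v)\ge B_x-Cr^\gamma$. For a suitable $C_0$ we conclude that
$$\Omega_k\subset\bigcup_z\{B+f_z\in G_z\}. \tag{8}$$

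**Step 2.** We bound the probability of a near tie by a conditioning argument of the kind used for Gaussian anti-concentration, cf. [15]. Let $e=\psi_{z,2r}/\|\psi_{z,2r}\|_H$. This function takes its maximal value $c_1r^H$ throughout $[z-2r,z+2r]$ and vanishes where $|u-z|\ge3r$. Write $B=B^\perp+Ne$, where $N$ is standard normal and independent of $B^\perp$.

Given $B^\perp$, the set $\{t:B^\perp+te\in A_z\}$ is a half-line $[t_0,\infty)$, possibly empty or the whole line. Along it, the maximum grows at speed $c_1r^H$, while the values at distance at least $3r$ from $z$ do not change. The corresponding section of $G_z$ is therefore empty unless $t_0$ is finite, and it is then contained in
$$[t_0,t_0+\delta_k],\qquad \delta_k=C_0r^{\gamma-H}/c_1.$$
For $\ell>0$ and $t\le\ell$, the normal density at $t$ is at most $(1+\ell)\bar\Phi(t)$. Consequently,
$$P(B\in G_z)\le(1+\ell)\,\delta_k\,P(B\in A_z)+\bar\Phi(\ell). \tag{9}$$

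**Step 3.** The Cameron–Martin density of the shift $f_z$ is $\exp(\|f_z\|_HN'-\|f_z\|_H^2/2)$ with $N'$ standard normal. Splitting according to whether $N'\le\ell$ gives
$$P(B+f_z\in G_z)\le e^{C\ell}P(B\in G_z)+\bar\Phi(\ell-C).$$
There are at most $2^{k+1}$ points $z$. Uniqueness of the maximiser gives $\sum_zP(B\in A_z)\le5$. By (8) and (9),
$$P(\Omega_k)\le5(1+\ell)e^{C\ell}\delta_k+2^{k+1}\big(e^{C\ell}\bar\Phi(\ell)+\bar\Phi(\ell-C)\big).$$
With $\ell=k^{2/3}$ the right side is summable. ∎

**Remark 1.** The condition $\gamma>H$ is sharp. Indeed, fBm has slow points, at which $|W^H_u-W^H_x|=O(|u-x|^H)$; see [16].

From now on we write $Y=Y^q$. By Theorem 1(i), its local maxima are strict. Thus $M_q$ is countable, and the maximisers over rational intervals enumerate it measurably.

**Proposition 1.** *Let $D$ be a compact interval. With probability one, its endpoints are not in $M_q$, and the following hold for all $\gamma>H$.*

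*(a) For every $K$, the set $\{x\in D:\ Y_u-Y_x\le K|u-x|^\gamma\text{ for all }u\in D\}$ is a finite subset of $M_q$.*

*(b) For every $\gamma$-Hölder function $f$ on $D$, the local maximisers of $Y+f$ in the interior of $D$ are exactly the points of $M_q\cap D$.*

**Proof.** By the law of the iterated logarithm, the endpoints of $D$ belong neither to $M_q$ nor to the set in (a). Theorem 1(i) now gives (b) and the inclusion in (a).

The set in (a) is compact. If distinct points $x_n$ of this set converged to $x$, we would have $Y_{x_n}-Y_x\ge-K|x_n-x|^\gamma$. This contradicts Theorem 1(i) at $x$, so the set is finite. ∎

We next need to shift the noise by an amount that depends on a random point. For $g\in L^2(\mathbb R)$ write $w\oplus g=w+\int_0^\cdot g$.

We regard each continuous process of the form $\int\phi_u\,dW$ as a Borel linear function of the path, namely the sum of its expansion in the Haar systems of the intervals $[jT,(j+1)T]$. By the Itô–Nisio theorem, this series converges locally uniformly almost surely. On that event, replacing $W$ by $W\oplus g$ adds $\langle\phi_u,g\rangle$ to the process, for all $u$ and $g$ simultaneously.

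For shifts that depend on the path, Girsanov's formula normally contains a Jacobian [17]. At the points of $M_q$ there is none.

**Proposition 2.** *Let $D$ be a compact interval and let $x\mapsto g_x$ be a continuous map from $D$ to $L^2(\mathbb R)$. Assume that $N_x=\int g_x\,dW$ has continuous paths. Assume also that, for some $\gamma>H$, the functions $f_x(u)=\langle g_x,\kappa_u\rangle$ are $\gamma$-Hölder on $D$, uniformly in $x$. Then for every Borel function $F\ge0$ on $D\times C(\mathbb R)$,*
$$E\sum_{x\in M_q\cap D}F(x,W\oplus g_x)=E\sum_{x\in M_q\cap D}F(x,W)\,e^{N_x-\|g_x\|^2/2}. \tag{10}$$

**Proof.** Fix $\beta\in(H,\gamma)$, and let $K$ bound the $\beta$-Hölder seminorms of all the $f_x$. The map $x\mapsto f_x$ is continuous in the uniform norm and bounded in the $\gamma$-Hölder norm. It is therefore continuous in the $\beta$-Hölder norm. Define
$$s_j(x,w)=\inf_{v\in D,\ 0<|v-x|\le1/j}\frac{Y_x(w)-Y_v(w)}{|v-x|^\beta},\qquad \chi_j=\min\{1,(s_j-K)^+\}.$$
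A shift by any $g_y$ changes $s_j$ by at most $K$. So if $\chi_j(x,W)>0$, or if $\chi_j(x,W\oplus g_y)>0$ for some $y$, then $s_j(x,W)>0$. Points with this last property are more than $1/j$ apart, and there are at most $j|D|+1$ of them.

Divide $D$ into $n$ equal cells, and let $[x]$ be the midpoint of the cell containing $x$. By Proposition 1(b), a shift by $g_{[x]}$ does not change $M_q\cap D$. Applying the ordinary Cameron–Martin formula in each cell and summing, we get
$$E\sum_{x\in M_q\cap D}(F\chi_j)(x,W\oplus g_{[x]})=E\sum_{x\in M_q\cap D}(F\chi_j)(x,W)\,e^{N_{[x]}-\|g_{[x]}\|^2/2}.$$

Let $F$ be bounded and continuous, and let $n\to\infty$. Every term converges; for $\chi_j$ this follows from the continuity of $f_x$ in the $\beta$-Hölder norm. The nonzero terms come from one set of at most $j|D|+1$ points, and $E\exp(\max_DN_x)<\infty$ by Fernique's theorem. Dominated convergence gives (10) for $F\chi_j$.

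As functionals of $F$, the two sides of this identity are finite measures. Hence it extends to all Borel $F\ge0$. Finally, Theorem 1(i) shows that $s_j(x,W)\uparrow\infty$ for $x\in M_q\cap D$. Thus $\chi_j\uparrow1$ on both sides, and monotone convergence proves (10). ∎

**Proof of Theorem 1(ii).** Take $W^H=Y/\Gamma$. Let $\mathcal P(D)$ be the set (3) with both $x$ and $u$ restricted to $D$. By Proposition 1(a), it is a finite subset of $M_q$.

Apply (10) on $D=[0,t]$ with $g_x=\kappa_x/\Gamma$, and let $F(x,w)$ be the indicator that $x$ maximises $Z(w)$ on $D$. The functions
$$f_x(u)=\tfrac\Gamma2\big(x^{2H}+u^{2H}-|u-x|^{2H}\big)$$
are uniformly Hölder of order $\min(2H,1)>H$. The shift turns $\log Z_u$ into $W^H_u-\frac12|u-x|^{2H}+\frac12x^{2H}$, so the left side of (10) counts $\mathcal P(D)$. On the right side the weight is $Z_x$, and the maximiser of $Z$ on $D$ is unique and lies in $M_q$. Therefore
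$$E\,\#\mathcal P([0,t])=\Lambda(t).$$

Let $\mathcal P^R$ be the set (3) with the inequality required only for $|u-x|\le R$. It is stationary, with intensity $\nu_R\le\Lambda(R)/R<\infty$. As $R\to\infty$ it decreases to $\mathcal P$, so $\nu_R$ decreases to the intensity $\nu$ of $\mathcal P$. For $t>2R$,
$$\mathcal P\cap[0,t]\subset\mathcal P([0,t])\subset(\mathcal P^R\cap[0,t])\cup\mathcal P([0,R])\cup\mathcal P([t-R,t]).$$
Thus $\nu t\le\Lambda(t)\le\nu_Rt+2\Lambda(R)$. Divide by $t$, let $t\to\infty$, and then let $R\to\infty$. This gives $\nu=\lambda_H$. ∎

**Remark 2.** For $H\le\frac12$ the function $|u|^{2H}$ is subadditive. Hence, for every $\theta$, each maximiser of $W^H_u-\frac12|u-\theta|^{2H}$ belongs to $\mathcal P$. In the limit model the MLE then rounds the true parameter to a point of $\mathcal P$, and $\xi_H$ is the rounding error.

## 3. Values of the MLE in the "signal plus white noise" model

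Put
$$S_u=S(\cdot,u)I_{[0,T]},\qquad \eta_u=\int S_u\,dW,\qquad d(u,v)=\|S_u-S_v\|.$$
The increments of $S_u-\kappa_u$ are those of $h(\cdot,u)$ on $[0,T]$ and those of $-q(\cdot-u)$ outside $[0,T]$. Since $\Theta\subset(0,T)$ and $\alpha<\frac12$, the map $u\mapsto S_u-\kappa_u$ is Lipschitz from $\Theta$ to $L^2(\mathbb R)$. By Kolmogorov's criterion, $\eta-Y$ is almost surely Hölder on $\Theta$ of every order less than $1$. We also obtain
$$d^2(u,v)=\Gamma^2|u-v|^{2H}+O(|u-v|^{1+H}). \tag{11}$$
For $u\ne v$ we have $d(u,v)>0$, because $S_v$ is continuously differentiable near the singularity of $S_u$.

Let $s>2$ be close to $2$, and let $s'$ be the conjugate exponent. Then $\kappa_1\in L^{s'}(\mathbb R)$, the functions $S_u$ are bounded in $L^s$, and
$$\gamma:=\alpha+1/s'\in(H,\min(2H,1)).$$
By scaling, $\|\kappa_u-\kappa_v\|_{s'}=C|u-v|^\gamma$. Hölder's inequality gives, for $m\in L^s[0,T]$ and $u,v\in\Theta$,
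$$|\langle m,\kappa_u-\kappa_v\rangle|+|\langle m,S_u-S_v\rangle|\le C\|m\|_s|u-v|^\gamma. \tag{12}$$
Taking $m=S_u+S_v$ shows that $\|S_u\|^2$ is also $\gamma$-Hölder.

**Proof of Theorem 2.** Since $[0,T]$ is bounded, we may decrease $s$ so that (12) applies. We have
$$\varepsilon\log L(u,X^{(m)})=Y_u+(\eta_u-Y_u)+\varepsilon^{-1}\big(\langle m,S_u\rangle-\tfrac12\|S_u\|^2\big).$$
The terms following $Y_u$ are $\gamma$-Hölder, with one random constant $K$ for all $m\in\mathcal B$. Every maximiser therefore belongs to the finite set of Proposition 1(a). The choice $\mathcal B=\{S_\theta:\theta\in\Theta\}$ gives the statement about $\mathcal V_\varepsilon$.

For $m=S_x$ the same formula shows that
$$\mathcal E_\varepsilon=\Big\{x\in\Theta:\ \eta_u-\eta_x\le\frac{d^2(u,x)}{2\varepsilon}\text{ for all }u\in\Theta\Big\}. \tag{13}$$
This set grows as $\varepsilon$ decreases. If $x\in M_q\cap\Theta$, then $\eta_u\le\eta_x$ in a neighbourhood of $x$, by Proposition 1(b). Outside that neighbourhood $d(u,x)$ is bounded away from zero. Hence $x\in\mathcal E_\varepsilon$ for all small $\varepsilon$. ∎

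**Proof of Theorem 3.**

**Step 1.** We first prove (4). Apply Proposition 2 with $D=\Theta$ and $g_x=S_x/\varepsilon$; the Hölder assumption holds by (12). On $[0,T]$ we have $\varepsilon(W\oplus g_x)=X^x$, and the weight in (10) is $L(x,\varepsilon W)$. Use the test function
$$F(\varepsilon w)\,I\{x\text{ maximises }L(\cdot,\varepsilon w)\}.$$
Since $\mathcal E_\varepsilon\subset M_q$, the left side of (10) is the left side of (4). The maximiser of $L(\cdot,\varepsilon W)$ is almost surely unique, and it lies in $M_q$ by Theorem 2 with $m=0$. So the right sides agree as well.

**Step 2.** We bound the mean from above. We use the comparison theorem for the Wills functional [7]: if $G$ and $G'$ are centred continuous Gaussian processes on a compact interval and $E(G_u-G_v)^2\le E(G'_u-G'_v)^2$ for all $u,v$, then
$$E\max_ue^{G_u-EG_u^2/2}\le E\max_ue^{G'_u-E(G'_u)^2/2}.$$

Fix $\delta>0$ and put $\varepsilon'=\varepsilon/(1+\delta)$. By (11), we can divide $\Theta$ into finitely many intervals $J$ on each of which $d(u,v)\le(1+\delta)\Gamma|u-v|^H$. Let $\mathcal E_{\varepsilon'}(J)$ be the set (13) for the parameter set $J$ and noise level $\varepsilon'$. It contains $\mathcal E_\varepsilon\cap J$. By (5) and the comparison theorem,
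$$E\,\#\mathcal E_{\varepsilon'}(J)\le\Lambda\big((1+\delta)^{2/H}|J|/\varphi_\varepsilon\big).$$
Sum over $J$, let $\varepsilon\to0$, and then let $\delta\to0$. This gives
$$\limsup_{\varepsilon\to0}\varphi_\varepsilon E\,\#\mathcal E_\varepsilon\le\lambda_H|\Theta|. \tag{14}$$

Now let $\alpha<0$, and write $h_u=h(\cdot,u)$. The remainder in (11) equals
$$-\int_{\mathbb R\setminus[0,T]}(\kappa_u-\kappa_v)^2+\int_0^T(h_u-h_v)^2+2\int_0^T(\kappa_u-\kappa_v)(h_u-h_v).$$
This is a Lipschitz function on $\Theta^2$. Indeed, the first two integrals are squared distances along Lipschitz curves in $L^2$. The third is a linear combination of four values of the Lipschitz function $(u,v)\mapsto\int_{-u}^{T-u}q(y)h(y+u,v)\,dy$.

If $x$ maximises $L(\cdot,X^\theta)$, subadditivity of $|u|^{2H}$ therefore gives
$$2\varepsilon(\eta_u-\eta_x)\le d^2(u,\theta)-d^2(x,\theta)\le\Gamma^2|u-x|^{2H}+C|u-x|.$$
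Since $2H<1$, the last expression is at most $(1+\delta)d^2(u,x)$ for $u,x\in J$, provided the intervals $J$ are short enough. Thus $\mathcal V_\varepsilon\cap J\subset\mathcal E_{\varepsilon'}(J)$, and (14) holds for $\mathcal V_\varepsilon$ too.

**Step 3.** We prove a matching lower bound in probability, for all $\alpha$. With $\gamma$ as in (12) and $0<\delta\le\frac12$, put
$$\omega_\delta(v)=\min\Big\{\frac{1-\delta}2|v|^{2H},\ \frac{|v|^\gamma}\delta\Big\}-\delta|v|^\gamma,$$
$$\mathcal P_\delta=\{x:\ W^H_{x+v}-W^H_x\le\omega_\delta(v)\text{ for all }v\}.$$
These are stationary subsets of $\mathcal P$, and they increase as $\delta\downarrow0$.

We claim that their intensities tend to $\lambda_H$. Replace $\frac12$ in (3) by a constant $c\in(0,\frac12)$. By self-similarity, the resulting set has intensity $(2c)^{1/H}\lambda_H$. Each of its points lies in $\mathcal P_\delta$ for small $\delta$, for the following reasons:

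- For $v$ near $0$, the required inequality follows from Theorem 1(i).
- For large $|v|$, it follows from $W^H_v=o(|v|^\gamma)$ and $\gamma<2H$.
- On the remaining compact set, $\omega_\delta(v)\to\frac12|v|^{2H}$ uniformly.

Letting $c\uparrow\frac12$ proves the claim.

Now construct $\mathcal P_\delta$ from the standard fBm $v\mapsto Y_{\varphi_\varepsilon v}/\varepsilon$. Suppose that $x\in\Theta$ and $x/\varphi_\varepsilon\in\mathcal P_\delta$. For $u\in\Theta$ put $v=(u-x)/\varphi_\varepsilon$. The process $\eta-Y$ is $\gamma$-Hölder and $\varphi_\varepsilon^\gamma/\varepsilon\to0$. So, for all $\varepsilon$ below a random threshold that does not depend on $x$ or $u$,
$$\frac{\eta_u-\eta_x}\varepsilon\le\min\Big\{\frac{1-\delta}2|v|^{2H},\ \frac{|v|^\gamma}\delta\Big\}\le\frac{d^2(u,x)}{2\varepsilon^2}.$$
For $|u-x|$ below a constant depending on $\delta$, the second inequality follows from (11). For the other $u$, it holds because $d(u,x)$ is bounded below and $|v|^\gamma=O(\varepsilon^{-\gamma/H})=o(\varepsilon^{-2})$.

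By (13), we have $\Theta\cap\varphi_\varepsilon\mathcal P_\delta\subset\mathcal E_\varepsilon$ for small $\varepsilon$. The increments of fBm are ergodic, so $\varphi_\varepsilon\#(\Theta\cap\varphi_\varepsilon\mathcal P_\delta)$ converges in probability to $|\Theta|$ times the intensity of $\mathcal P_\delta$. Letting $\delta\to0$, we obtain
$$E\big(\lambda_H|\Theta|-\varphi_\varepsilon\#\mathcal E_\varepsilon\big)^+\to0.$$
Together with (14), this proves (6). Since $\mathcal E_\varepsilon\subset\mathcal V_\varepsilon$, the same conclusion holds for $\mathcal V_\varepsilon$ when $\alpha<0$. ∎

**Remark 3.** In (4), take $F$ to be the indicator that the likelihood has two maximisers. The right side then vanishes. So, for each $\varepsilon$, almost surely every $\theta\in\mathcal E_\varepsilon$ is the *unique* maximiser of $L(\cdot,X^\theta)$.

## 4. Local maxima of different representations of fBm

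The proof of Theorem 4 uses a perturbation of the noise that preserves a maximum of $Y^q$ but works against a maximum of $Y^p$. We insert it at smaller and smaller scales.

Let $\mathcal D$ be the space of smooth compactly supported functions with zero integral. For $g\in\mathcal D$ put
$$\tilde g(u)=\int q(y)g(y+u)\,dy,\qquad Q_qg(u)=\langle g,\kappa_u\rangle=\tilde g(u)-\tilde g(0),$$
and define $Q_p$ in the same way for the cusp $p$. The function $\tilde g$ is smooth. It and its derivatives are $O(|u|^{\alpha-1})$ at infinity, so they are bounded and square integrable.

**Proposition 3.** *If $p$ is not a positive multiple of $q$, there exist $g\in\mathcal D$ and $u_0\neq 0$ such that $Q_qg\le0$ on $\mathbb R$ and $Q_pg(u_0)>0$.*

**Proof.** Since $q$ is not constant, there is $g_1\in\mathcal D$ with $f=\tilde g_1\not\equiv0$. The functions $g^{(n)}(y)=\int_{-n}^ng_1(y+t)f(t)\,dt$ belong to $\mathcal D$, and
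$$\widetilde{g^{(n)}}(u)=\int_{-n}^nf(u+t)f(t)\,dt\longrightarrow\int_{\mathbb R} f(u+t)f(t)\,dt$$
uniformly, together with the first two derivatives. The limit has a strict positive maximum at $0$, has negative second derivative there, and vanishes at infinity. For large $n$, a translate $g_0$ of $g^{(n)}$ therefore satisfies
$$Q_qg_0(u)\le-c\min(u^2,1).$$

Suppose the proposition is false. Then $Q_qg\le0$ implies $Q_pg\le0$, and hence $(Q_pg)'(0)=0$. Let $g\in\mathcal D$ satisfy $(Q_qg)'(0)=0$. Then $|Q_qg(u)|\le C\min(u^2,1)$, so $Q_q(g_0+tg)\le0$ for all small $|t|$. It follows that $(Q_pg)'(0)=0$.

Thus, on $\mathcal D$, the functional $g\mapsto\int pg'$ is a real multiple $c_0$ of $g\mapsto\int qg'$. This means that $p-c_0q$ is affine. On the negative half-line it is a linear combination of powers $|y|^\beta$ with $0<|\beta|<\frac12$, so this affine function is zero. Finally, $Q_pg_0\le0$ forces $c_0>0$, contrary to the assumption. ∎

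Fix such $g$ and $u_0$, and let $H'$ be the Hurst parameter of $Y^p$. Set
$$g_{k,x}(y)=2^{k/2}g(2^k(y-x)),\qquad N_k(x)=\int g_{k,x}\,dW,\qquad V_k(x)=2^{kH'}\big(Y^p_{x+2^{-k}u_0}-Y^p_x\big).$$

**Proposition 4.** *There is a constant $A$ such that almost surely, for all large $n$ and every $x\in[0,1]$, at least half of the indices $k\in\{1,\dots,n\}$ satisfy $|N_k(x)|\le A$ and $|V_k(x)|\le A$.*

**Proof.** Both sequences have the form $U_k(x)=\int2^{k/2}\phi(2^k(y-x))\,dW_y$, with $\phi=g$ or $\phi=p(\cdot-u_0)-p$. In both cases
$$\int_{|y|<t}\phi^2+\int_{|y|>1/t}\phi^2\le Ct^c,\qquad0<t\le1.$$
Split the covariance integral at $|y-x|=2^{-(j+k)/2}$ and apply the Cauchy–Schwarz inequality to each part. This gives $|EU_j(x)U_k(x)|\le C2^{-c|j-k|}$.

The covariance matrices of $(U_1(x),\dots,U_n(x))$ thus have bounded operator norm. Hence $E\exp(c\sum_{k\le n}U_k^2(x))\le2^n$ for some $c>0$, and for a large constant $A_0$,
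$$P\Big(\sum_{k\le n}U_k^2(x)>A_0n\Big)\le8^{-n}.$$
By the Borel–Cantelli lemma, for large $n$ the sum is at most $A_0n$ at every point of $4^{-n}\mathbb Z\cap[0,1]$.

To pass to all $x$, note that $N_k(x)=-2^{k/2}\int g'(y)W_{x+2^{-k}y}\,dy$. The paths of $W$ and $Y^p$ are locally Hölder of orders $\frac13$ and $\frac23H'$, respectively. So $|U_k(x)-U_k(x')|\to0$ as $n\to\infty$, uniformly over $k\le n$ and $x,x'\in[0,1]$ with $|x-x'|\le4^{-n}$. Therefore
$$\limsup_{n\to\infty}\ \sup_{x\in[0,1]}\frac1n\sum_{k\le n}\big(N_k^2(x)+V_k^2(x)\big)\le2A_0,$$
and any $A>2\sqrt{A_0}$ has the required property. ∎

**Proof of Theorem 4.** Let $\tau\in M_q$ be the maximiser of $Y^q$ on $[0,1]$. Every point of $M_q$ is the maximiser over some rational interval. By translation and scaling of $W$, it suffices to show that $P(\tau\in M_p)=0$.

Choose $\mu>0$ with $\mu Q_pg(u_0)>A$. The shift of $W$ by $\mu g_{k,x}$ has the following effects:

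- It adds $\mu2^{-kH}Q_qg(2^k(u-x))\le0$ to $Y^q_u-Y^q_x$. So if $x=\tau$, then $x$ remains the maximiser.
- It adds a smooth function to $Y^p$. By Proposition 1(b), $M_p$ does not change.
- It adds $\mu Q_pg(u_0)>A$ to $V_k(x)$, and $\mu\|g\|^2$ to $N_k(x)$.

Apply Proposition 2 on $[0,1]$ with $g_x=\mu g_{k,x}$. Let $F(x,w)$ be the indicator that, for the path $w$, the point $x$ maximises $Y^q$ on $[0,1]$, belongs to $M_p$, and satisfies $V_k(x)>0$ and $N_k(x)\le A+\mu\|g\|^2$. We obtain
$$P\big(\tau\in M_p,\ |N_k(\tau)|\le A,\ |V_k(\tau)|\le A\big)\le e^{\mu A+\mu^2\|g\|^2/2}\,P\big(\tau\in M_p,\ V_k(\tau)>0\big).$$
If $\tau\in M_p$, then $V_k(\tau)\le0$ for all large $k$, so the right side tends to zero. By Proposition 4 and Fatou's lemma, the averages of the left side over $k\le n$ have lower limit at least $\frac12P(\tau\in M_p)$. Hence $P(\tau\in M_p)=0$.

It remains to treat all pairs of one order at once. For $\alpha=0$ the only sets are the local maxima and the local minima of $W$, so let $\alpha\ne0$. The process $Y^q$ is linear in $(a,b)$. We work on the event that the assertion holds for all cusps with rational coefficients and that their sets of local maximisers are dense.

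If $q$ and $p$ are linearly independent, a point of $M_q\cap M_p$ belongs to $M_{tq+t'p}$ for all $t,t'>0$. This open cone contains two linearly independent cusps with rational coefficients, which is a contradiction.

If $p$ is a negative multiple of $q$, a common point makes $Y^q$ constant on an open interval. This interval lies in $M_q$, and it meets $M_{q_1}$ for a rational cusp $q_1$ linearly independent of $q$. The previous case excludes this. ∎

**Remark 4.** The signal in (2) belongs to $L^s$ for some $s>2$. So Theorem 2 also applies to a statistician who fits a wrong cusp $p$ to these data, and that estimate lies in $M_p$. By Theorem 4, it almost surely differs from the MLE for all $\theta$ and $\varepsilon$ simultaneously, however close the two shapes are.

**Remark 5.** The noise outside an open interval contributes to $Y^q$ a function that is smooth inside it. By Proposition 1(b), the part of $M_q$ in the interval depends only on the increments of $W$ there. Thus the sets $M_q$ form a two-parameter family of pairwise disjoint stationary local random countable sets over the Wiener noise. Tsirelson asked whether such sets exist besides the local extrema of $W$. Vidmar and Warren [18] answered this by constructing a one-parameter family.

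## 5. Conclusions

For a fixed noise path, the MLE of a cusp location rounds the true parameter to a finite random set. The mean number of parameter values it recovers exactly is the Shtarkov integral, just as in a model with finitely many hypotheses. This number grows like $\varepsilon^{-1/H}$, with a coefficient given by Pickands' constant.

For unbounded cusps, the number of all possible values has the same asymptotics. For $\alpha\ge0$ we have proved that this number is finite, but we have not found its asymptotics. The limit law $\xi_H$ depends only on the order of the cusp, whereas the set of possible values changes completely when either the order or the asymmetry is changed.

## References

[1] I. A. Ibragimov, R. Z. Khasminskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[2] B. L. S. Prakasa Rao. Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* 39 (1968).

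[3] O. V. Chernoyarov, S. Dachian, Yu. A. Kutoyants. On parameter estimation for cusp-type signals. *Ann. Inst. Statist. Math.* 70 (2018).

[4] N. Kordzakhia, Yu. Kutoyants, A. Novikov, L.-Y. Hin. On a representation of fractional Brownian motion and the limit distributions of statistics arising in cusp statistical models. arXiv:1705.01287. Journal version: *Statist. Probab. Lett.* 139 (2018).

[5] Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23 (1987).

[6] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24 (1996).

[7] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[8] J. Abramson, S. N. Evans. Lipschitz minorants of Brownian motion and Lévy processes. *Probab. Theory Related Fields* 158 (2014).

[9] V. Vigon. Abrupt Lévy processes. *Stochastic Process. Appl.* 103 (2003).

[10] C. Mönch. Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.

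[11] E. Hashorva, S. Novikov. Sharp persistence asymptotics for fractional Brownian motion. arXiv:2612.33510.

[12] J. M. P. Albin, H. Choi. A new proof of an old result by Pickands. *Electron. Commun. Probab.* 15 (2010).

[13] A. B. Dieker, B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* 20 (2014).

[14] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18 (1990).

[15] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162 (2015).

[16] C. Esser, L. Loosveldt. Slow, ordinary and rapid points for Gaussian wavelets series and application to fractional Brownian motions. *ALEA* 19 (2022).

[17] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[18] M. Vidmar, J. Warren. Stationary local random countable sets over the Wiener noise. *Probab. Theory Related Fields* 188 (2024).
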